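# Objective Perturbation, Sparsity and the Length of the Lasso Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Objective perturbation makes a convex program private by adding a random linear term. Kifer, Smith and Thakurta (2012) extended it to the Lasso. They treated feature selection as a separate task, for data assumed to be sparse and well behaved. We ask how many variables the perturbed program selects by itself, on *arbitrary* data. The answer depends on a single ratio $\kappa=\beta R/\sigma$, where $\beta$ is the coordinatewise curvature, $R$ the $\ell_1$ radius and $\sigma$ the noise scale.

(a) The exact minimizer has at most $2+8\kappa$ nonzero coefficients in expectation, in every dimension. With high probability, its smallest coefficient, its selection margin and the curvature on its face have dimension-free lower bounds.

(b) As the radius grows from $0$ to $R$, the selected set changes $O(1+\kappa^{3/2})$ times in expectation, and the exponent $3/2$ is optimal. This holds for both linear and logistic regression. Without noise, the Lasso path can have exponentially many pieces.

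As a consequence, we lower the smoothed complexity of the Lasso path for an $n\times p$ design with Gaussian noise, $n>p$, from order $n^{1.1}p^6$ to order $np^2$.

## 1. Introduction

**Problem Setting** Let $f(\theta)=\sum_{i=1}^n\ell(\theta;d_i)+\frac\Delta2\|\theta\|_2^2$ be a regularized convex loss on $\mathbb R^p$, $p\ge2$. Given a penalty $\lambda\ge0$, a radius $0<t\le R$ and a random vector $b$, we study

$$\theta=\arg\min_{\|\theta\|_1\le t}\ f(\theta)+\lambda\|\theta\|_1-\langle b,\theta\rangle.\tag{1}$$

The *path* is the map $t\mapsto\theta(t)$ with $\lambda=0$ and $b$ fixed. A *breakpoint* is a radius in $(0,R)$ at which the sign vector of $\theta(t)$ is not locally constant. We write $N$ for the number of breakpoints.

**Assumption 1 (Smooth)** *The function $f$ is twice continuously differentiable. There is a matrix $A$, with columns satisfying $\|a_j\|_2^2\le\beta$, such that $0\prec\nabla^2f(\theta)\preceq A^TA$ whenever $\|\theta\|_1\le R$.*

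Linear and logistic regression with features in $[-1,1]$ and $\Delta>0$ satisfy this with $A^TA=X^TX+\Delta I$ and $\beta=n+\Delta$. Our bounds on (1) do not involve the smallest eigenvalue of the Hessian.

**Objective perturbation** Chaudhuri et al. (2011) proposed releasing the exact minimizer of a linearly perturbed objective. Kifer et al. (2012) allowed constraints and nonsmooth penalties, as in (1). Their Example 1 notes that the output can then lie on a lower-dimensional set with positive probability, but does not ask how low that dimension is. Their sparse regression algorithms instead choose a support beforehand, and the analysis assumes sparsity, large nonzero coefficients and restricted strong convexity. We show that the perturbation supplies versions of all three properties.

We need only one property of the noise, familiar from the Laplace mechanism.

**Definition 1 ($\sigma$-spread noise)** *A density $\nu$ on $\mathbb R^p$ is $\sigma$-spread if $\nu(b')\ge e^{-\|b-b'\|_1/\sigma}\nu(b)$ for all $b,b'$.*

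Examples are independent Laplace coordinates of scale $\sigma$ and the gamma density $\nu(b)\propto e^{-\|b\|_2/\sigma}$. A spherical Gaussian density with standard deviation $\sigma\sqrt{2\log 2p}$ is at most $e$ times a $\sigma$-spread density (Appendix A). Our upper bounds on expectations and failure probabilities therefore hold for it with an extra factor $e$.

Unless stated otherwise, Assumption 1 holds, $b$ is $\sigma$-spread, and

$$\kappa=\beta R/\sigma,\qquad s=2+8\kappa.$$

**Related Work** Talwar et al. (2014) and Sakata and Tanzawa (2026) study the accuracy and privacy of objective perturbation in the $\ell_1$ setting. A generic linear term makes a semialgebraic convex program nondegenerate (Bolte et al., 2011), but that result is qualitative. Sparse *approximate* minimizers always exist (Clarkson, 2010), as do short *approximate* paths (Giesen et al., 2012). Bellec and Zhang (2021) control the size of the exact Lasso support under Gaussian response noise and a restricted eigenvalue condition.

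For least squares, the homotopy method computes the exact minimizer with one pivot per linear piece of the path (Osborne et al., 2000; Efron et al., 2004). Mairal and Yu (2012) constructed paths with $(3^p+1)/2$ pieces, and their instance can be rescaled so that $\beta=R=1$. The closest earlier result that we know is due to Li and Singer (2018). They perturb every entry of the design and prove a bound polynomial in $n$ and $p$.

Several ingredients of our proofs have earlier sources:

- Exposing one noise coordinate at a time follows Beier and Vöcking (2006).
- Kelner and Spielman (2006) and Bach et al. (2025) use exponential perturbations to bound the number of simplex pivots.
- Lemma 7 is in the spirit of the sampling arguments of Clarkson and Shor (1989).
- The Gaussian change of measure in Appendix C is the margin argument of Langford and Shawe-Taylor (2002).

### 1.1. Our Contributions

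#### 1.1.1. SPARSITY FROM NOISE

**Support Size** The expected support size of (1) is at most $s$, whatever the design and responses.

**Regularity** With high probability, the selected coefficients are not tiny, no other variable is on the verge of selection, and the loss is curved on the selected face.

#### 1.1.2. THE REGULARIZATION PATH

**A Sharp Dimension-free Bound** For large $\kappa$, the worst-case value of $\mathbb E N$ is $\Theta(\kappa^{3/2})$. The main tool shows that the variables close to selection collectively approach it slowly.

**Case Study: Perturbed Designs** Gaussian noise in the design contains an objective perturbation. This observation improves the bound of Li and Singer in every parameter when $n>p$, and also gives a bound when $p\gg n$.

**Structure of this paper** Section 2 treats a single minimizer and Section 3 treats the path. Appendix A collects notation and basic facts, and the later appendices contain the proofs.

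## 2. The Perturbed Minimizer

### 2.1. Sparsity and Regularity

Write $g=b-\nabla f(\theta)$ and $\Lambda=\max(\lambda,\|g\|_\infty)$. Every selected variable has $|g_j|=\Lambda$.

**Theorem 1 (Sparsity from noise)** *The solution of (1) satisfies $\mathbb E\|\theta\|_0\le s$. Moreover, for $\gamma\in(0,1)$, each of the following holds with probability at least $1-\gamma$.*

1. *Every nonzero coefficient has $|\theta_j|\ge\gamma t/s^2$.*
2. *Every zero coefficient has $|g_j|\le\Lambda-\gamma\sigma/(2s)$.*
3. *Every $v$ supported on $\operatorname{supp}\theta$ with $\langle\operatorname{sign}\theta,v\rangle=0$ has $v^T\nabla^2f(\theta)v\ge(\gamma\sigma/t)\|v\|_2^2$.*

The proof is in Appendix B. A variable is selected when its noise crosses a threshold determined by the other coordinates. It then typically overshoots by at least about $\sigma$, which uses about $\sigma/\beta$ of the $\ell_1$ budget.

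Part 3 is weaker than the restricted strong convexity of Kifer et al. No linear term can produce their condition when the design has repeated columns.

### 2.2. Case Study: Linear Regression

Take features and responses in $[-1,1]$, the unit $\ell_1$ ball, and $p\le n\epsilon$. Algorithm 1 of Kifer et al., with privacy parameters $(\epsilon,\delta)$ and $\Delta=2p/\epsilon$, uses Gaussian noise of standard deviation $\Omega(\sqrt p/\epsilon)$. By Theorem 1, on every dataset its output has

$$O\big(n\epsilon\sqrt{\log p/p}\big)$$

nonzero coefficients in expectation. So this algorithm, unmodified, already discards most variables once $p$ is somewhat larger than $(n\epsilon)^{2/3}$.

## 3. The Perturbed Path

### 3.1. Tool: A bound on nearly selected variables

Fix $t$ and set $\lambda=0$. Among the signed indices $i=(j,z)\in[p]\times\{\pm1\}$, define the *selected* and *nearly selected* sets

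$$S=\{(j,z):z\theta_j>0\},\qquad Q=\{(j,z):\theta_j=0,\ \Lambda-zg_j<\sigma\}.$$

The set $Q$ can have order $s$ elements. Even so, a linear functional that vanishes on $S$ is small on $Q$, including one chosen after seeing $b$.

**Theorem 2 (Nearly selected variables)** *Fix vectors $x_i$ in a Euclidean unit ball, one for each signed index, and let*

$$W=\max\Big\{\sum_{i\in Q}|\langle x_i,u\rangle|:\ \|u\|_2\le1,\ \langle x_i,u\rangle=0\text{ for all }i\in S\Big\}.$$

*Then $\mathbb E[W\,\mathbf 1\{\Lambda\ge\sigma\}]\le110\sqrt s$.*

The proof is in Appendix C.

### 3.2. Application: Counting Breakpoints

**Theorem 3 (Length of the path)** *We have*

$$\mathbb EN\le1+440\,\kappa\sqrt s+2s\sqrt\kappa=O(1+\kappa^{3/2}).$$

*For convex quadratic $f$, the expected number of linear pieces is $O(1+\kappa^{3/2})$, even if the Hessian is singular.*

The proof is in Appendix D. The rate of breakpoints is controlled by the total speed of the slacks $\Lambda-zg_j$ over $Q$. Bounding each speed separately would give $\kappa^2$. But the velocities form a linear functional that vanishes on $S$, so Theorem 2 saves a factor $\sqrt\kappa$.

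In the setting of Section 2.2, homotopy thus finds the exact minimizer, which is what the privacy analysis requires, in $\tilde O((n\epsilon/\sqrt p)^{3/2})$ expected pivots. We make no privacy claim for the intermediate points.

**Theorem 4 (Tightness)** *For every $\sigma\le10^{-5}$ there is a ridge-regularized least squares instance with $\beta=3$ and $R=1$ such that, under independent Laplace noise of scale $\sigma$, $\mathbb EN=\Omega(\sigma^{-3/2})$. At some fixed radius it also has $\mathbb E\|\theta\|_0=\Omega(1/\sigma)$.*

The construction is in Appendix E.

### 3.3. Case Study: Perturbed Designs

Let $\|y\|_2=1$ and $X=X_0+G$. The columns of $X_0\in\mathbb R^{n\times p}$ have norm at most $1$, and $G$ has independent $\mathcal N(0,\omega^2/n)$ entries with $0<\omega\le1$. Consider the ordinary Lasso path

$$\lambda\mapsto\arg\min_\theta\ \tfrac12\|y-X\theta\|_2^2+\lambda\|\theta\|_1.$$

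**Corollary 5**

1. *If $n>p$, then with probability at least $1-\gamma$ the whole path has $O\big(np^2\log(2/\gamma)/(\gamma\omega)^2\big)$ pieces.*
2. *If $\log2p\le n$ and $0<\lambda_0\le1$, the part with $\lambda\ge\lambda_0$ has $O\big((\sqrt{n\log2p}/(\omega\lambda_0))^{3/2}\big)$ pieces in expectation.*

The proof is in Appendix F. Table 1 compares the bounds.

| Perturbation | Source | Pieces of the least squares path |
|---|---|---|
| None | Mairal and Yu (2012) | $(3^p+1)/2$ in the worst case |
| Objective | Theorems 3 and 4 | $\Theta(\kappa^{3/2})$, worst-case expectation |
| Design | Li and Singer (2018) | $O(n^{1.1}p^6/(\gamma\omega)^6)$ |
| Design | Corollary 5, part 1 | $\tilde O(np^2/(\gamma\omega)^2)$ |

Table 1: Complexity of the exact Lasso path.

## References

E. Bach, A. Black, S. Huiberts, and S. Kafer. Beyond smoothed analysis: Analyzing the simplex method by the book. Preprint, 2025.

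R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

P. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.

J. Bolte, A. Daniilidis, and A. Lewis. Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.*, 2011.

K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

K. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Trans. Algorithms*, 2010.

K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.

B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani. Least angle regression. *Ann. Statist.*, 2004.

J. Giesen, M. Jaggi, and S. Laue. Approximating parameterized convex optimization problems. *ACM Trans. Algorithms*, 2012.

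J. Kelner and D. Spielman. A randomized polynomial-time simplex algorithm for linear programming. In *STOC*, 2006.

D. Kifer, A. Smith, and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. In *COLT*, 2012.

J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In *NIPS*, 2002.

Y. Li and Y. Singer. The well-tempered Lasso. In *ICML*, 2018.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

M. Osborne, B. Presnell, and B. Turlach. A new approach to variable selection in least squares problems. *IMA J. Numer. Anal.*, 2000.

A. Sakata and H. Tanzawa. Privacy-accuracy trade-offs in high-dimensional LASSO under perturbation mechanisms. arXiv:2603.26227, 2026.

A. Sankar, D. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.

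K. Talwar, A. Thakurta, and L. Zhang. Private empirical risk minimization beyond the worst case. arXiv:1411.5417, 2014.

R. J. Tibshirani. The Lasso problem and uniqueness. *Electron. J. Statist.*, 2013.

## Appendix A. Notation and Basic Facts

**Optimality** A feasible $\theta$ solves (1) if and only if, for some $\Lambda\ge\lambda$,

$$g\in\Lambda\,\partial\|\theta\|_1,\qquad(\Lambda-\lambda)(t-\|\theta\|_1)=0.\tag{2}$$

The multiplier is unique and equals $\max(\lambda,\|g\|_\infty)$. Let $V(b)$ be minus the optimal value. Then $V$ is convex and $\nabla V=\theta$, so $\theta_j$ is nondecreasing in $b_j$. Since $f$ is strongly convex on the ball, $\theta$ is Lipschitz in $b$.

**Thresholds** Let $\theta^{(j)}$ and $\Lambda^{(j)}$ be the solution and multiplier when coordinate $j$ is frozen at zero. They depend only on the other noise coordinates $b_{-j}$. Define

$$\tau_j^z=\partial_jf(\theta^{(j)})+z\Lambda^{(j)},\qquad z=\pm1.$$

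By (2), $\theta_j=0$ exactly when $b_j\in[\tau_j^-,\tau_j^+]$. In that case $\theta=\theta^{(j)}$, $\Lambda=\Lambda^{(j)}$ and $\Lambda-zg_j=|b_j-\tau_j^z|$.

**Conditional densities** Let $\rho_j$ be the density of $b_j$ given $b_{-j}$, and let $P_j$ denote the conditional probability. Since $\log\rho_j$ is $1/\sigma$-Lipschitz, for all $\tau$ and $u\ge0$,

$$P_j(b_j>\tau+u)\ge e^{-u/\sigma}P_j(b_j>\tau),\tag{3}$$

$$P_j(b_j>\tau)\ge\sigma\rho_j(\tau),\qquad P_j(\tau-\sigma<b_j<\tau)\ge\tfrac\sigma2\rho_j(\tau).\tag{4}$$

The mirror-image inequalities also hold.

**Gaussian noise** Let $T=\sqrt{2\log2p}$. Put $h(x)=x^2/2$ for $|x|\le T$ and $h(x)=T|x|-T^2/2$ otherwise. Then $h$ is $T$-Lipschitz, $h(x)\le x^2/2$, and $(2\pi)^{-1/2}\int e^{-h}\le1+1/p$. So the standard Gaussian density on $\mathbb R^p$ is at most $(1+1/p)^p\le e$ times the $1/T$-spread density proportional to $\prod_je^{-h(b_j)}$. Rescaling and translating give the claim in Section 1.

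## Appendix B. Proof of Theorem 1

**Lemma 6** *If $b_j=\tau_j^z+zu$ with $u>0$, then $z\theta_j\ge\min\{t/2,\ u/(8\beta)\}$.*

**Proof** Take $z=1$, the other case being symmetric. Let $J$ be the objective when $b_j=\tau_j^+$. Its minimizer is $\theta^{(j)}$, and there $g_j=\Lambda$.

Put $d=te_j-\theta^{(j)}$. The segment $\theta^{(j)}+xd$, $0\le x\le1$, is feasible, and along it the $\ell_1$ norm is affine with slope $t-\|\theta^{(j)}\|_1$. By (2), $\langle g,d\rangle=\lambda(t-\|\theta^{(j)}\|_1)$, so $J$ has right derivative zero at $x=0$. As $\|Ad\|_2^2\le4\beta t^2$,

$$J(\theta^{(j)}+xd)\le J(\theta^{(j)})+2\beta x^2t^2.$$

The actual solution minimizes $J(\theta)-u\theta_j$, and $J(\theta)\ge J(\theta^{(j)})$. Hence $u\theta_j\ge uxt-2\beta x^2t^2$. Choose $xt=\min\{t,u/(4\beta)\}$. ∎

**Support size** Condition on $b_{-j}$ and on $z\theta_j>0$. By (3), the overshoot $u$ stochastically dominates an exponential variable of mean $\sigma$. By Lemma 6, the conditional mean of $|\theta_j|$ is at least $\frac\sigma{8\beta}(1-e^{-4\beta t/\sigma})$. Using $\|\theta\|_1\le t$ and $x/(1-e^{-x})\le1+x$,

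$$\mathbb E\|\theta\|_0\le\frac{8\beta t/\sigma}{1-e^{-4\beta t/\sigma}}\le s.$$

Together with (4), this shows that for every $\lambda\ge0$ and $t\le R$,

$$\sum_{j,z}\mathbb E\,\rho_j(\tau_j^z)\le s/\sigma.\tag{5}$$

**Part 1** Let $\phi=\gamma t/s^2<t/2$. If $0<|\theta_j|\le\phi$, the overshoot is at most $8\beta\phi$ by Lemma 6. By (3), this has probability at most $(8\beta\phi/\sigma)\Pr[\theta_j\ne0]$. The sum over $j$ is at most $8\beta\phi s/\sigma\le\gamma$.

**Part 2** Let $\eta=\gamma\sigma/(2s)$. By (3), the probability that $b_j$ lies in $[\tau_j^-,\tau_j^+]$ within $\eta$ of an endpoint is at most $(e^{\eta/\sigma}-1)\Pr[\theta_j\ne0]$. The sum over $j$ is at most $2\eta s/\sigma=\gamma$.

**Part 3** The derivatives $m_j=\partial\theta_j/\partial b_j\ge0$ exist almost surely. Integration by parts and $|\rho_j'|\le\rho_j/\sigma$ give

$$\mathbb E\sum_jm_j\le\mathbb E\|\theta\|_1/\sigma\le t/\sigma.$$

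Take $v\ne0$ as in the statement and put $q=v^T\nabla^2f(\theta)v$. Small moves along $v$ preserve $\|\theta\|_1$, and $\langle g,v\rangle=0$. Testing the point $\theta+(uv_j/q)v$ gives

$$V(b+ue_j)\ge V(b)+u\theta_j+\frac{u^2v_j^2}{2q}+o(u^2).$$

Therefore $m_j\ge v_j^2/q$. Summing, $q\ge\|v\|_2^2/\sum_jm_j$ for all such $v$ simultaneously. Markov's inequality finishes the proof. ∎

## Appendix C. Proof of Theorem 2

**Lemma 7** *For every fixed set $B$ of signed indices,*

$$\mathbb E\Big[\mathbf 1\{\Lambda\ge\sigma\}\,(1+1/e)^{|Q\cap B|}\,e^{-|S\cap B|}\Big]\le1.$$

**Proof** Suppose $\Lambda(b)\ge\sigma$. Then $S\ne\emptyset$, and no coordinate appears in $Q$ with both signs. For each $T\subseteq Q\cap B$ define

$$b'=b+\sigma\sum_{(j,z)\in(S\cap B)\cup T}ze_j.$$

We claim that $(b,T)\mapsto b'$ is injective. Consider the program

$$\min_{\|\theta\|_1\le t}\ f(\theta)-\langle b',\theta\rangle+\sigma\sum_{(j,z)\in B}(z\theta_j)_+,$$

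and put $\tilde g=b'-\nabla f(\theta(b))$. For $(j,z)\in S$ we have $z\tilde g_j=\Lambda+\sigma\mathbf 1\{(j,z)\in B\}$. If $\theta_j(b)=0$, the same relation holds with $\le$ for both signs. These are the optimality conditions of the program, so $\theta(b)$ is its unique solution.

Thus $b'$ determines $\theta(b)$, and hence $S$. Any selected coordinate then determines $\Lambda$. Finally $T=\{(j,z):\theta_j=0,\ z\tilde g_j>\Lambda\}$, and subtracting the shift recovers $b$. This proves the claim.

The map is a translation on each of the finitely many pieces where $(S,T)$ is constant, and the images of these pieces are disjoint. Since $\nu(b')\ge e^{-|S\cap B|-|T|}\nu(b)$,

$$1\ge\mathbb E\Big[\mathbf 1\{\Lambda\ge\sigma\}\sum_{T\subseteq Q\cap B}e^{-|S\cap B|-|T|}\Big].$$

Evaluating the sum over $T$ gives the lemma. ∎

We apply the lemma to random sets. Let $\xi$ be an independent standard Gaussian vector and let $c_0=\log(1+1/e)>2/7$. For integers $r\ge0$ put

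$$B_r=\{i:|\langle x_i,\xi\rangle|\ge r\},\qquad F_r=c_0|Q\cap B_r|-|S\cap B_r|,$$

$$Z=\mathbf 1\{\Lambda\ge\sigma\}\sum_{r\ge0}2^{-r}\,\mathbb E_\xi e^{F_r}.$$

Lemma 7 gives $\mathbb EZ\le2$.

Now fix $b$ with $\Lambda\ge\sigma$, and fix $u$ attaining $W$. Let $k=|S|\ge1$, and for $0<\eta\le1$ let

$$M(\eta)=|\{i\in Q:|\langle x_i,u\rangle|>\eta\}|.$$

The Gibbs variational inequality states that

$$\mathbb E_{\mathcal N(m,I)}F_r\le\tfrac12\|m\|_2^2+\log\mathbb E_{\mathcal N(0,I)}e^{F_r}.$$

Take $m=(r/\eta)u$. Under $\mathcal N(m,I)$, each index counted by $M(\eta)$ belongs to $B_r$ with probability at least $1/2$. Each $i\in S$ belongs to $B_r$ with probability at most $e^{-r^2/2}$, because $\langle x_i,m\rangle=0$. Hence

$$\tfrac{c_0}2M(\eta)\le ke^{-r^2/2}+\frac{r^2}{2\eta^2}+r\log2+\log Z,$$

and so, for every $r\ge0$,

$$M(\eta)\le7\big(ke^{-r^2/2}+2r^2/\eta^2+Z\big).$$

Use $r=0$ for $\eta\le k^{-1/2}$, and use $r\ge1$ for $2^{r-1}k^{-1/2}<\eta\le2^rk^{-1/2}$. Then

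$$W=\int_0^1M(\eta)\,d\eta\le7\sqrt k\Big(1+\sum_{r\ge1}\big(2^{r-1}e^{-r^2/2}+2r^22^{-r}\big)\Big)+7Z\le98\sqrt k+7Z.$$

By Theorem 1 and Jensen's inequality, $\mathbb E[W\,\mathbf 1\{\Lambda\ge\sigma\}]\le98\sqrt s+14\le110\sqrt s$. ∎

## Appendix D. Proof of Theorem 3

### D.1. Velocity of the Path

Primes denote derivatives in $t$.

**Lemma 8** *The functions $\theta(t)$ and $\Lambda(t)$ are Lipschitz. The function $\Lambda$ is nonincreasing, and strictly decreasing while positive. At almost every $t$ with $\Lambda>0$ there is a vector $w$ such that*

$$\nabla^2f(\theta)\theta'=A^Tw,\qquad\|w\|_2^2\le|\Lambda'|\le\beta,$$

*and $z\langle a_j,w\rangle+\Lambda'=0$ for all $(j,z)\in S$. The same holds for each frozen path $\theta^{(j)}$, with the first identity valid in all $p$ coordinates.*

**Proof** Applying (2) at two radii gives

$$\big\langle\nabla f(\theta(t_1))-\nabla f(\theta(t_2)),\ \theta(t_1)-\theta(t_2)\big\rangle\le-(\Lambda(t_1)-\Lambda(t_2))(t_1-t_2).$$

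The left side is at least a positive multiple of $\|\theta(t_1)-\theta(t_2)\|_2^2$, and $\Lambda=\|g\|_\infty$ is a Lipschitz function of $\theta$. This proves the Lipschitz and monotonicity claims. The decrease is strict because $\|\theta(t)\|_1=t$ while $\Lambda>0$.

Suppose $\theta$ is differentiable at $t$ and $\Lambda(t)>0$, and write $H=\nabla^2f(\theta)$. By continuity of $g$, an unselected coordinate cannot take both signs near $t$, so its derivative is zero. Differentiating $\|\theta\|_1=t$ gives $\sum_{(j,z)\in S}z\theta_j'=1$. Differentiating $zg_j=\Lambda$ on $S$ gives $z(H\theta')_j=-\Lambda'$. Hence $\theta'^TH\theta'=|\Lambda'|$.

Since $0\preceq H\preceq A^TA$, Cauchy–Schwarz gives $|v^TH\theta'|\le\|Av\|_2\sqrt{|\Lambda'|}$ for all $v\in\mathbb R^p$. Thus $H\theta'=A^Tw$ for some $w$ with $\|w\|_2^2\le|\Lambda'|$. Any selected $j$ now gives $|\Lambda'|=|\langle a_j,w\rangle|\le\sqrt{\beta|\Lambda'|}$, so $|\Lambda'|\le\beta$. Freezing a coordinate changes none of these steps. ∎

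In particular, almost everywhere on $\{t:\Lambda^{(j)}>0\}$,

$$|(\tau_j^z)'|=|z\langle a_j,w^{(j)}\rangle+(\Lambda^{(j)})'|\le2\sqrt{\beta|(\Lambda^{(j)})'|}.\tag{6}$$

### D.2. Counting Crossings

Once $\Lambda$ reaches zero the path is constant, so at most one breakpoint has $\Lambda=0$. At any other breakpoint, some $j$ has $\theta_j=0$ and $|g_j|=\Lambda$, since otherwise the signs would be locally constant. There $b_j=\tau_j^z(t)$ for some $z$, and $\Lambda^{(j)}(t)>0$.

Given $b_{-j}$, the function $\tau_j^z$ is fixed and Lipschitz. The one-dimensional area formula gives

$$\mathbb EN\le1+\sum_{j,z}\mathbb E\int_0^R\rho_j(\tau_j^z)\,|(\tau_j^z)'|\,\mathbf 1\{\Lambda^{(j)}>0\}\,dt.\tag{7}$$

This formula holds for any noise density. Split the sum into $I_1$, where $\Lambda^{(j)}\ge\sigma$, and $I_2$, where $0<\Lambda^{(j)}<\sigma$.

**Step 1: Large multiplier** Here $\tau_j^+-\tau_j^-\ge2\sigma$. By (4), $\rho_j(\tau_j^z)$ is at most $2/\sigma$ times the conditional probability that $0<z(\tau_j^z-b_j)<\sigma$. On that event the true and frozen paths agree near $t$, and $(j,z)\in Q$. Therefore

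$$I_1\le\frac2\sigma\int_0^R\mathbb E\Big[\mathbf 1\{\Lambda\ge\sigma\}\sum_{(j,z)\in Q}|z\langle a_j,w\rangle+\Lambda'|\Big]dt.$$

Set

$$x_{(j,z)}=\tfrac1{\sqrt2}\big(za_j/\sqrt\beta,\ 1\big),\qquad u=\tfrac1{\sqrt2}\big(w/\sqrt\beta,\ \Lambda'/\beta\big).$$

The vectors $x_i$ are deterministic and have norm at most one. By Lemma 8, $\|u\|_2\le1$ and $u$ is orthogonal to $x_i$ for all $i\in S$. The inner sum is thus at most $2\beta W$, and Theorem 2 gives $I_1\le440\kappa\sqrt s$.

**Step 2: Small multiplier** By (6) and Cauchy–Schwarz, $I_2\le2\sqrt{\beta U_1U_2}$, where

$$U_1=\sum_{j,z}\mathbb E\int_0^R\rho_j(\tau_j^z)\,dt,\qquad U_2=\sum_{j,z}\mathbb E\int_0^R\rho_j(\tau_j^z)\,|(\Lambda^{(j)})'|\,\mathbf 1\{0<\Lambda^{(j)}<\sigma\}\,dt.$$

Inequality (5) gives $U_1\le Rs/\sigma$.

In $U_2$, substitute $\lambda=\Lambda^{(j)}(t)$. By (2), $\theta^{(j)}(t)$ also solves the frozen program with penalty $\lambda$ and radius $R$, with the same multiplier and hence the same thresholds. Applying (5) to that program for each $\lambda\in(0,\sigma)$ gives $U_2\le s$. So $I_2\le2s\sqrt\kappa$, which proves the bound on $\mathbb EN$.

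### D.3. Quadratic Losses

Absorb the linear part of $f$ into $b$, so that $f(\theta)=\frac12\theta^TH\theta$. If $H\succ0$, then (2) shows that $\theta(t)$ is affine while its signs are constant and $\Lambda>0$. The path therefore has at most $N+2$ pieces.

Suppose $H$ is singular. We first show that almost surely the solution is unique for every $t$. We have $\Lambda>0$ always, unless $b$ lies in the range of $H$, which is a null event. Two solutions at the same radius share $H\theta$, and hence $g$. Put $E=\{j:|g_j|=\Lambda\}$ and $z=\operatorname{sign}g$. The difference of the two solutions lies in the subspace

$$\{d:\operatorname{supp}d\subseteq E,\ Hd=0,\ \langle z,d\rangle=0\},$$

to which $b=g+H\theta$ is orthogonal. There are finitely many such subspaces, and almost surely $b$ is orthogonal to none of the nonzero ones.

By uniqueness and compactness, the path is continuous and is the pointwise limit of the paths for $H+I/m$ as $m\to\infty$. A continuous pointwise limit of paths with at most $k$ pieces has at most $k$ pieces, as one sees by passing to a subsequence along which the endpoints of the pieces converge. Fatou's lemma completes the proof. ∎

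## Appendix E. Proof of Theorem 4

Let $L=\lfloor(90000\sigma)^{-1/2}\rfloor\ge1$ and $K=9000L^2$, so that $K\sigma\le1/10$. The design has two rows and $L$ groups of $K$ identical columns. The columns of group $m$ equal $x(\alpha_m)$, where

$$x(\alpha)=(\alpha,\ 1-\alpha^2/2),\qquad\alpha_m=\tfrac45+\tfrac m{30L}.$$

Take $y=(1,1)$ and $f(\theta)=\frac12\|y-X\theta\|_2^2+\frac12\|\theta\|_2^2$. Assumption 1 holds with $\beta=3$.

**Step 1: The noiseless solution** Fix $m$ and write $\alpha=\alpha_m\in[\frac45,\frac56]$. Set

$$t_m=2(1-\alpha)/\alpha^3\in[\tfrac12,1),\qquad\mu=1/\alpha-t_m\ge\tfrac25.$$

Let $\theta^0$ equal $t_m/K$ on group $m$ and zero elsewhere. Its residual is $y-t_mx(\alpha)=\mu\,(\alpha,1)$. The inner product of this residual with a column $x(\alpha')$ is

$$\mu\big(1+\alpha^2/2-(\alpha-\alpha')^2/2\big)>0.$$

So $g^0=-\nabla f(\theta^0)$ has a common value $\Lambda^0>0$ on group $m$. On group $m+d$ with $d\ne0$, the slack $\pi_j=\Lambda^0-|g_j^0|$ satisfies

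$$\pi_j\ge\frac{d^2}{4500L^2}-\frac1K\ge\frac{d^2}K.$$

**Step 2: Most of the group survives the noise** Let $h=\theta(t_m)-\theta^0$. Strong convexity and $\|\theta(t_m)\|_1\le t_m$ give the first inequality below, and optimality gives the second:

$$\sum_j\pi_j|h_j|+\tfrac12\|h\|_2^2\le f(\theta(t_m))-f(\theta^0)\le\langle b,h\rangle.$$

By Cauchy–Schwarz, $\|h\|_2^2\le4\sum_j(|b_j|-\pi_j)_+^2$. For Laplace noise, $\mathbb E(|b_j|-\pi)_+^2=2\sigma^2e^{-\pi/\sigma}$. Hence

$$\mathbb E\|h\|_2^2\le8\sigma^2K\sum_{d\in\mathbb Z}e^{-10d^2}\le9\sigma^2K.$$

Each unselected member of group $m$ contributes at least $1/(4K^2)$ to $\|h\|_2^2$. The expected number of such members is therefore at most $36\sigma^2K^3<K/2$. This proves the claim about the support. Summing over $m$, at least $LK/2$ variables are selected somewhere on the path, in expectation.

**Step 3: Variables enter one at a time** Suppose $j\ne j'$ first enter at the same radius, possibly zero. Let $\Gamma$ be the support at that radius and put $E=\Gamma\cup\{j,j'\}$. Then, for some sign vector $z$,

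$$(b+X^Ty)_E=(X^TX+I)_{E,\Gamma}\,\theta_\Gamma+\Lambda z.$$

The right side lies in one of finitely many subspaces of dimension at most $|E|-1$, so this event has probability zero. Hence $\mathbb EN\ge LK/2-1=\Omega(\sigma^{-3/2})$. ∎

## Appendix F. Proof of Corollary 5

Rotate so that $y=e_1$. Let $b^T$ be the first row of $X$, and let $A$ consist of the other rows. Then $b$ is spherical Gaussian with standard deviation $\omega/\sqrt n$, and it is independent of $A$.

Almost surely, the Lasso solution $\hat\theta$ is unique for all $\lambda>0$, because the entries of $X$ have a joint density (Tibshirani, 2013). Its optimality conditions give

$$q:=1-\langle b,\hat\theta\rangle=\|y-X\hat\theta\|_2^2+\lambda\|\hat\theta\|_1>0,\qquad qb-A^TA\hat\theta\in\lambda\,\partial\|\hat\theta\|_1.$$

Dividing by $q$ shows that $\hat\theta/q$ lies on the path of (1) for $f(\theta)=\frac12\|A\theta\|_2^2$, at radius $\|\hat\theta\|_1/q\le1/\lambda$.

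Each sign vector of the Lasso occupies a single interval of $\lambda$ on which $\hat\theta$ is affine, since the optimality conditions for fixed signs are linear. On the path of (1), signs are constant inside each piece: a coordinate crossing zero would force $\Lambda=0$, after which the path is constant. So if the relevant part of that path has $k$ pieces, the Lasso path has at most $2k+1$.

**Part 2** Condition on $A$ and apply Theorem 3 for Gaussian noise, with $R=1/\lambda_0$, $\sigma=\omega/\sqrt{2n\log2p}$ and $\beta=\max_j\|a_j\|_2^2$. Gaussian concentration and $\log2p\le n$ give $\mathbb E\beta^{3/2}=O(1)$, and the bound follows.

**Part 1** We use the following result of Sankar et al. (2006). If $Y$ is any $p\times p$ matrix plus independent $\mathcal N(0,v^2)$ entries, then $\Pr[\|Y^{-1}\|_2\ge x]\le2.35\sqrt p/(xv)$.

Apply this to $p$ rows of $A$. With probability at least $1-\gamma/3$, the least singular value of $A$ is at least $\psi=\gamma\omega/(8\sqrt{np})$. Also with probability at least $1-\gamma/3$, every column of $X$ has norm at most $D=O(\sqrt{\log(2/\gamma)})$. On both events, the path of (1) stops moving at radius

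$$\|(A^TA)^{-1}b\|_1\le pD/\psi^2=:R.$$

Condition only on $A$, assuming that its least singular value is at least $\psi$ and that $\beta\le D^2$. The multiplier $\Lambda^{(j)}$ decreases from at most $\|b\|_\infty$. By (6) and Cauchy–Schwarz,

$$\int_0^R|(\tau_j^z)'|\,\mathbf 1\{\Lambda^{(j)}>0\}\,dt\le2\sqrt{\beta R\|b\|_\infty}.$$

We also have $\rho_j\le\sqrt n/\omega$ and $\mathbb E\|b\|_\infty=O(1)$. Formula (7) now yields

$$\mathbb E[N\mid A]=O\Big(\frac{p\sqrt n}\omega\,D\sqrt R\Big)=O\Big(\frac{np^2\log(2/\gamma)}{\gamma\omega^2}\Big).$$

Markov's inequality with failure probability $\gamma/3$ and a union bound complete the proof. ∎
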